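# Universal Consistency and Minimax Rates for Multiscale Weight-localized Predictive Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight-localized predictive recursion (PRx) estimates a covariate-dependent mixing distribution in one pass through the data. The main theorem of Lin and Tokdar (2026a) asserts that it is almost surely weakly consistent. We show that, with their fixed bandwidth, this can hold only if the response is independent of the covariate. We then prove a stronger theorem for a multiscale version, which halves the bandwidth between blocks of data and keeps the iterates above a floor. It is strongly consistent for every covariate law on a compact set and every measurable family of mixing distributions. Suppose further that the mixing density is bounded above and below and is $s$-Hölder in a $d$-dimensional covariate, with $s\le1$ and $d>2s$. Then the Kullback–Leibler risk is $O(n^{-2s/(2s+d)})$, with no logarithmic factor and no knowledge of $s$ or $d$. This is the minimax rate for every nontrivial kernel satisfying the usual conditions. For the Gaussian kernel, the floor and the lower bound can be dropped at the cost of a factor $n^{o(1)}$.

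## 1. Introduction

Predictive recursion (PR; Newton, 2002) estimates a mixing density by repeatedly averaging the current guess with its one-observation posterior. Tokdar, Martin and Ghosh (2009) proved its consistency, and Martin and Tokdar (2009) obtained Kullback–Leibler (KL) rates approaching $n^{-1/3}$. Rates of order $n^{-1/2}$ are available for averaged online procedures on a finite dictionary (Orseau, Lattimore and Legg, 2017; Ahmadypour, Javidi and Koushanfar, 2026). None of these results involves a covariate.

Lin and Tokdar (2026a) brought PR to regression by discounting each observation according to the distance between its covariate and a target point. Their consistency theorem, which also underlies the testing procedures of Lin and Tokdar (2026b), gives no rate, and we know of none for PRx. Minimax rates for general conditional density classes are known up to logarithms through metric entropy (Bilodeau, Foster and Roy, 2023), but that theory does not say what a one-pass recursion can achieve.

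There are two obstacles. A fixed bandwidth leaves a bias that never vanishes (Section 2). A single small bandwidth leaves the recursion few observations with which to forget its initial guess. Our remedy is to run PRx through a sequence of bandwidths, so that each run only has to make a small correction to the previous one (Section 3). The key fact is that a relative change of size $\delta$ in the target costs only $\delta^2$, even if the current iterate is far from the true mixing density. This leads to the minimax rate however ill-posed the mixture is (Section 5).

Several tools are borrowed. The one-step KL expansion is that of Tokdar, Martin and Ghosh (2009). Linearly decaying steps and the moving comparator used to analyze them come from Zamani and Glineur (2025) and Liu and Zhou (2024). The floor is an entropic projection as in Herbster and Warmuth (2001). Accumulating corrections over scales is the idea behind algorithmic chaining in online regression (Gaillard and Gerchinovitz, 2015; Liautaud, Gaillard and Wintenberger, 2024).

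## 2. The Weight-localized Predictive Recursion Algorithm

Let $(x_i,y_i)$ be i.i.d., with $x_i\sim Q$ on $\mathcal X\subset\mathbb R^p$ and conditional $\nu$-density
$$m(y|x)=\int_\Theta\phi(y|\theta)F(d\theta|x).$$
The kernel $\phi$ is known, and $f(\theta|x)$ denotes the $\mu$-density of $F(\cdot|x)$ when there is one. We write $m_g$ for the mixture generated by a density or measure $g$, and $D(a,b)=\int a\log(a/b)$. Dominating measures are omitted from integrals.

Given a target $x$ and an initial density $f_0$, with distribution $F_0$, PRx iterates
$$f_i(\theta|x)=(1-v_i)f_{i-1}(\theta|x)+v_i\frac{\phi(y_i|\theta)f_{i-1}(\theta|x)}{m_{f_{i-1}(\cdot|x)}(y_i)}.\tag{1}$$
The weights of Lin and Tokdar (2026a) include the choice
$$v_i=\beta_i(1+S_i)^{-\gamma},\qquad S_i=\sum_{l\le i}\beta_l,\qquad \beta_i=k_b(x_i,x)=e^{-\sum_jb_j(x_{ij}-x_j)^2},\tag{2}$$
with $b$ fixed and $\gamma\in(1/2,1]$. Their experiments use $\gamma=2/3$.

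Because $y_i$ is drawn at $x_i$ and not at $x$, these weights steer the recursion towards a local average of $F(\cdot|x')$. For example, take a Gaussian location kernel, $\Theta=[-1,1]$, uniform $f_0$, $x\sim U[0,1]$ and $f(\theta|x)=1/2+x\theta/4$. All six of their assumptions hold. But $E(y|x)=x/6$, so by Theorem 1 below the asserted convergence has probability zero. The weights therefore have to change.

## 3. Methodology

**The floor.** For $\kappa\in[0,1/2]$, let $\mathcal C_\kappa$ be the set of densities $g\ge\kappa f_0$. For a positive density $g$, put
$$\Pi_\kappa g=\max(\kappa f_0,\,cg),$$
where $c\in(0,1]$ makes the integral one. This leaves $g$ unchanged if $g\in\mathcal C_\kappa$, and in particular whenever $\kappa=0$.

**One block.** A block with parameters $(N,h,w)$, where $w\le1/2$, processes $N$ fresh observations by (1) and applies $\Pi_\kappa$ after each step. Its weights are
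$$v_i=u_i\,\beta_h(x_i,x),\qquad u_i=w\,\frac{N+1-i}{N},\qquad \beta_h(x',x)=e^{-\|x'-x\|^2/h^2}\,1\{\|x'-x\|\le h\}.$$

**The schedule.** Let $s\in(0,1]$, $d\in\{1,\dots,p\}$ and $n\ge2^{p+3}$. For $k=1,\dots,K=\lfloor\log_2n/(2s+d)\rfloor$, set
$$h_k=2^{-k},\quad e_k=h_k^{s-d/2},\quad N_k=\Big\lfloor\frac{ne_k}{\sum_{j\le K}e_j}\Big\rfloor,\quad w_k=\min\Big\{\frac12,\frac{e_k}{\sqrt{N_k}}\Big\}.\tag{3}$$
Here $N_k\ge1$, since $ne_k/\sum_je_j\ge\sqrt n/K\ge1$. Starting from $f_0$, run the blocks $(N_k,h_k,w_k)$ in order, each from the output of the one before. The last iterate is the *multiscale PRx* estimate $\hat f_n^{s,d,\kappa}(\cdot|x)$. It takes at most $n$ updates per target.

**Tuning.** Let $\bar n$ be the largest perfect cube not exceeding $n/2$, and let $J=\lceil\log\bar n\rceil$. The rounding is used only for almost sure convergence. On the first $\bar n$ observations, form the candidates $\hat f_{\bar n}^{s,d,\kappa}$ for
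$$s\in\{1/J,2/J,\dots,1\},\qquad d\in\{1,\dots,p\},\qquad\kappa\in\{2^{-1},\dots,2^{-J}\}.$$
Add one *reserve* candidate, the single block $(\bar n,\bar n^{-1/(4p)},\bar n^{-1/2})$ with $\kappa=0$. Let $\hat f_n$, with distribution $\hat F_n$, be the candidate with the largest conditional likelihood on the next $\bar n$ observations. Tuning takes $O(n^2\log^2n)$ updates, compared with $O(n^2)$ for each evaluation of the likelihood score of Lin and Tokdar (2026a).

## 4. Scope of Multiscale PRx: Some Examples

Our rates require no smoothness in $\theta$. For instance, they cover
$$f(\theta|x)\propto f_0(\theta)e^{\omega(x,\theta)}$$
for any bounded measurable $\omega$ that is $s$-Hölder in $x$, uniformly in $\theta$. The measure $\mu$ is arbitrary, so this includes Gaussian two-groups models in which $\mu$ is a point mass plus Lebesgue measure on an interval.

The condition $d>2s$ holds for all $s\le1$ once $d\ge3$. With five covariates and Lipschitz dependence, the KL risk is of order $n^{-2/7}$. If twenty covariates lie on an unknown compact three-dimensional submanifold, the same estimator achieves $n^{-2/5}$.

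## 5. Consistency and Rate Results

The loss of an estimate is
$$\mathcal R(\hat f)=\int D\big(m(\cdot|x),m_{\hat f(\cdot|x)}\big)\,Q(dx).$$
The following assumptions are in force throughout.

1. $\mathcal X$ is compact, $\Theta$ is a compact metric space, $f_0>0$, and $F_0$ has full support.
2. $\phi(y|\theta)$ is positive and continuous in $\theta$.
3. The map $G\mapsto m_G$ is injective on probability measures.
4. $\int\{\phi(y|\theta_1)/\phi(y|\theta_2)\}^2\phi(y|\theta_3)\,\nu(dy)\le B$ for all $\theta_1,\theta_2,\theta_3$.

These correspond to assumptions 1, 2, 3 and 5 of Lin and Tokdar (2026a), with injectivity stated for measures as in Tokdar, Martin and Ghosh (2009). Their comparison condition $m(y|x')\ge Cm(y|x)$ is not needed for consistency. For rates we use three further assumptions.

5. For each $h\le1$, $\mathcal X$ can be partitioned into at most $A_0h^{-d}$ Borel sets of diameter at most $h$. This always holds with $d=p$.
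6. $f(\theta|x)\le e^{A\|x-x'\|^s}f(\theta|x')$ and $\int f(\cdot|x)^2/f_0\le M$ for all $\theta,x,x'$.
7. $f(\theta|x)\ge2\kappa f_0(\theta)$ for all $\theta,x$, where $\kappa>0$.

We first record why the weights (2) must be replaced.

**Theorem 1.** *Suppose $\sup_xD(f(\cdot|x),f_0)<\infty$, and let $F_n$ be given by (1)–(2). If $Q(dx)F_n(d\theta|x)\to Q(dx)F(d\theta|x)$ weakly with positive probability, then $x_1$ and $y_1$ are independent.*

To state the main result, let
$$\varepsilon_n=\begin{cases}n^{-2s/(2s+d)},&d>2s,\\ n^{-1/2}(\log n)^{3/2},&d=2s,\\ n^{-1/2},&d<2s.\end{cases}$$

**Theorem 2.** *(a) For every $Q$ and every measurable family $F(\cdot|x)$, dominated by $\mu$ or not, almost surely*
$$\mathcal R(\hat f_n)\to0\qquad\text{and}\qquad\int W_1\big(\hat F_n(\cdot|x),F(\cdot|x)\big)Q(dx)\to0,$$
*where $W_1$ is the Wasserstein distance. In particular, $Q(dx)\hat F_n(d\theta|x)\to Q(dx)F(d\theta|x)$ weakly, almost surely.*

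*(b) Under assumptions 5–7,*
$$E\mathcal R(\hat f_n^{s,d,\kappa})\le C\varepsilon_n\qquad\text{and}\qquad E\mathcal R(\hat f_n)\le C\varepsilon_n,$$
*where $C$ depends only on $(A_0,A,B,M,\kappa,s,d,p)$.*

The kernel enters the bound only through $B$, and $Q$ need not have a density. We outline the argument here and give full proofs in the supplement.

Fix $x$ in the support of $Q$, and define
$$\pi_h=\int\beta_h(x',x)Q(dx'),\qquad G_h=\frac1{\pi_h}\int\beta_h(x',x)F(\cdot|x')Q(dx'),\qquad L_h(z)=D(m_{G_h},m_z).$$
The first lemma says that a block does nearly as well as any density close to its starting point.

**Lemma 1.** *Let a block $(N,h,w)$ start from a fixed positive $f_{\rm in}\in\mathcal C_\kappa$ and end at $f_{\rm out}$. For $z\in\mathcal C_\kappa$, put $\Phi=L_h(z)+2D(z,f_{\rm in})/(\pi_hwN)$. Then*
$$EL_h(f_{\rm out})\le\Phi+10Bw,\qquad E\{L_h(f_{\rm out})-2\Phi\}_+\le20Bw.$$

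With a single bandwidth and $z$ the density of $G_h$, this bound leads only to the rate $n^{-2s/(4s+d)}$. A warm start does not obviously help, because an accurate mixture can come from an inaccurate mixing density. The second lemma avoids this difficulty by perturbing the current iterate.

**Lemma 2.** *Let $g,g'\ge2\kappa f_0$ be densities with $|g'-g|\le\delta g$, and let $f\in\mathcal C_\kappa$. Put $\alpha=\min(1,2\delta)$. There is $r\in\mathcal C_\kappa$ such that $z=(1-\alpha)f+\alpha r$ satisfies*
$$D(m_{g'},m_z)\le D(m_g,m_f).$$
*If also $\kappa>0$ and $\int g^2/f_0,\int g'^2/f_0\le M$, then $D(z,f)\le9M\delta^2/\kappa$.*

Thus the error of one block passes to the next without inflation. Block $k$ adds only $O(e_k/\sqrt{N_k})$, and these terms sum to $O(\varepsilon_n)$.

**Corollary 1.** *(i) If the estimate is averaged over permutations chosen independently of the data, Theorem 2(b) still holds, and Theorem 2(a) holds in probability.*

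*(ii) Replace assumptions 6 and 7 by $\int f(\cdot|x)^2/f_0\le M$ and $|f(\theta|x)-f(\theta|x')|\le A\|x-x'\|^sf_0(\theta)$. Independently replace each $y_i$, with probability $1/2$, by a draw from $m_{f_0}$. Let $\hat m$ be the mixture fitted by $\hat f_n$ to the modified data. Then*
$$E\int\|2\hat m(\cdot|x)-m_{f_0}-m(\cdot|x)\|_1^2\,Q(dx)\le C\varepsilon_n.$$

Part (ii) removes the lower bound on $f$ for every kernel, in $L^1$ loss. For the Gaussian kernel one can remove both the lower bound and the floor, so that the algorithm is exactly (1) with new weights.

**Theorem 3.** *Let $\phi(\cdot|\theta)$ be the $N(\theta,\sigma^2)$ density, $\Theta=[-1,1]$ and $f_0$ uniform. If $Q$ has a bounded Lebesgue density and assumption 6 holds, then, with $d=p$,*
$$E\mathcal R(\hat f_n^{s,p,0})\le\varepsilon_n\,n^{O(1/\log\log n)}.$$

Finally we give lower bounds. Let $Q$ be uniform on $\mathcal X=[0,1]^d$, and fix $A>0$, $M>1$ and $\kappa\in(0,1/2)$. Let $\mathcal M_n$ be the minimax integrated KL risk under assumptions 6 and 7, over all conditional density estimators.

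**Theorem 4.** *(a) For every kernel with $|\Theta|\ge2$, there is $c>0$ such that $\mathcal M_n\ge cn^{-2s/(2s+d)}$ for all $n$.*

*(b) There is $c>0$ such that, for every $n$, some kernel with $B=9$ has $\mathcal M_n\ge cn^{-1/2}$.*

## 6. Discussion

For $d>2s$, multiscale PRx attains the minimax rate for each individual kernel. For $d<2s$, the rate $n^{-1/2}$ is the best possible uniformly over kernels with $B\le9$, although a particular kernel may allow a faster one. At $d=2s$ our bounds differ by a factor $(\log n)^{3/2}$.

We have not treated smoothness $s>1$ or unknown parameters in the kernel. We also do not know whether the floor can be removed for general kernels.

## Supplementary Material: Proofs

Constants $C$ may change from line to line. The loss is bounded by (5) below, so it suffices to prove upper bounds for large $n$.

### S1. Preliminaries

Jensen's inequality extends assumption 4 to arbitrary mixtures $m_1,m_2,m_3$:
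$$\int(m_1/m_2)^2m_3\le B,\qquad\text{where necessarily }B\ge1.\tag{4}$$
We have $D(m_1,m_2)\le\int(m_1-m_2)\log(m_1/m_2)$ and $\log^2t\le t^2+t^{-2}$. By Cauchy–Schwarz,
$$D(m_1,m_2)\le2\sqrt{B\|m_1-m_2\|_1}.\tag{5}$$
In the partition of assumption 5, $\pi_h(x)$ is at least $e^{-1}$ times the $Q$-mass of the cell containing $x$. Summing over cells, as in Györfi et al. (2002, Chapter 5), gives
$$\int\pi_h(x)^{-1}Q(dx)\le eA_0h^{-d}.\tag{6}$$
By Scheffé's lemma and compactness, $\theta\mapsto\phi(\cdot|\theta)$ is uniformly continuous into $L^1(\nu)$.

*The floor.* Write $\log(\Pi_\kappa g/g)=\log c+\ell$. Then $\ell\ge0$, and $\ell$ vanishes unless $\Pi_\kappa g=\kappa f_0$. For $z\in\mathcal C_\kappa$ it follows that
$$\int z\log(\Pi_\kappa g/g)\ge\log c+\int\ell\,\Pi_\kappa g=D(\Pi_\kappa g,g)\ge0.$$
Hence $D(z,\Pi_\kappa g)\le D(z,g)$.

*One step.* Denote the iterates in a block by $f_{(0)},\dots,f_{(N)}$, drop the subscript $h$, and let $E_{i-1}$ denote expectation given the past. For $z\in\mathcal C_\kappa$ determined by the past, put
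$$R_i(\theta)=\frac{\phi(y_i|\theta)}{m_{f_{(i-1)}}(y_i)},\qquad U_i=v_i\int z(R_i-1),\qquad V_i=v_i^2\int z(R_i-1)^2.$$
Since $\log(1+t)\ge t-t^2$ for $t\ge-1/2$,
$$D(z,f_{(i)})\le D(z,f_{(i-1)})-U_i+V_i.\tag{7}$$
Using $t-1\ge\log t$, $\beta_h^2\le\beta_h$ and (4),
$$E_{i-1}U_i=\pi u_i\int m_G\Big(\frac{m_z}{m_{f_{(i-1)}}}-1\Big)\ge\pi u_i\{L(f_{(i-1)})-L(z)\},\qquad E_{i-1}V_i\le2B\pi u_i^2.\tag{8}$$
Also $U_i=v_i\int(z-f_{(i-1)})R_i$. The inequalities of Minkowski and Pinsker therefore give
$$E_{i-1}U_i^2\le B\pi u_i^2\|z-f_{(i-1)}\|_1^2\le2B\pi u_i^2D(z,f_{(i-1)}).\tag{9}$$

### S2. Proof of Theorem 1

Define $\pi$, $G$ and $L$ with $k_b$ in place of $\beta_h$, and let $g$ be the density of $G$. By compactness $k_b\ge\beta_*>0$, so $v_i\le(1+i\beta_*)^{-\gamma}<1$. Hence $v_i\le1/2$ beyond a deterministic index $i_0$. Convexity and $f_i\ge(1-v_i)f_{i-1}$ bound $D(g,f_{i_0})$ uniformly in $x$ and the data.

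For $i>i_0$, apply (7) with $z=g$. We have $EV_i\le Ci^{-2\gamma}$. By (4), replacing $v_i$ with $\beta_i(1+S_{i-1})^{-\gamma}$ changes $EU_i$ by at most $Ci^{-1-\gamma}$. Since $1+S_{i-1}\le i$ and $L(g)=0$, the calculation in (8) gives
$$ED(g,f_i)\le ED(g,f_{i-1})-\beta_*i^{-\gamma}EL(f_{i-1})+Ci^{-2\gamma}.$$
Sum over $i$ and integrate over $x$. Almost surely $\sum_ii^{-\gamma}\int L(f_{i-1})\,dQ<\infty$, so $\int\|m_{f_i}-m_G\|_1\,dQ\to0$ along a subsequence.

Fix a measurable set $S$ of responses, and put
$$a(x)=P(y_1\in S|x),\qquad\bar a(x)=\pi(x)^{-1}\int k_b(x',x)a(x')Q(dx').$$
Test the assumed weak convergence against $\zeta(x)\int_S\phi(y|\theta)\nu(dy)$, with $\zeta$ continuous. Comparison with the subsequence gives $a=\bar a$ almost everywhere. By symmetry of $k_b$,
$$\iint k_b(x,x')\{a(x)-a(x')\}^2Q(dx)Q(dx')=2\int\pi a(a-\bar a)\,dQ=0.$$
As $k_b>0$, the function $a$ is almost everywhere constant. This holds for every $S$, which is independence. ∎

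### S3. Proof of Lemma 1

We may assume $\Phi<\infty$. Let $\tau_i=w/N+\sum_{l>i}u_l$. With $j=N+1-i$,
$$\tau_i=\frac wN\Big\{1+\frac{j(j-1)}2\Big\}\ge\frac{wj^2}{4N}.$$
Hence $u_i^2/\tau_i\le4w/N$, and the exact formula also gives $\tau_0\ge wN/2$. Define
$$z_0=z,\qquad z_i=\frac{\tau_iz_{i-1}+u_if_{(i-1)}}{\tau_{i-1}}\in\mathcal C_\kappa,\qquad\Phi_i=L(z_i)+\frac{D(z_i,f_{(i)})}{\pi\tau_i}.$$
Then $\Phi_0\le\Phi$. By convexity,
$$L(z_i)-L(z_{i-1})\le\frac{u_i}{\tau_i}\{L(f_{(i-1)})-L(z_i)\},\qquad\frac{D(z_i,f_{(i-1)})}{\tau_i}\le\frac{D(z_{i-1},f_{(i-1)})}{\tau_{i-1}}.$$
Applying (7) and (8) with $z_i$ gives
$$\Phi_i\le\Phi_{i-1}+\frac{E_{i-1}U_i-U_i}{\pi\tau_i}+\frac{V_i}{\pi\tau_i}.$$
The last term is nonnegative with mean at most $8Bw/N$. Thus $E\Phi_i\le a:=\Phi+8Bw$ for all $i$.

Now apply (7) and (8) to one imaginary extra observation, with $u=\tau_N$ and comparator $z_N$. Nonnegativity of $D$ yields $L(f_{(N)})\le\Phi_N+2B\tau_N$. This proves the first claim.

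For the second, let $Z=\sum_i(E_{i-1}U_i-U_i)/(\pi\tau_i)$. Since $D(z_i,f_{(i-1)})\le\pi\tau_i\Phi_{i-1}$, inequality (9) gives
$$EZ^2\le2B\sum_i\frac{u_i^2}{\tau_i}E\Phi_{i-1}\le8Bwa.$$
Therefore $E(Z-a)_+\le EZ^2/(4a)\le2Bw$. The claim follows from
$$L(f_{(N)})-2\Phi\le(Z-a)+\sum_i\frac{V_i}{\pi\tau_i}+10Bw.\qquad∎$$

### S4. Proof of Lemma 2

We may assume $\delta>0$. Set $r=g+(g'-g)/\alpha$. If $\alpha=1$ then $r=g'$, and otherwise $g/2\le r\le3g/2$. In both cases $r\in\mathcal C_\kappa$ and $g'=(1-\alpha)g+\alpha r$. Joint convexity of $D$ gives
$$D(m_{g'},m_z)\le(1-\alpha)D(m_g,m_f)+\alpha D(m_r,m_r)\le D(m_g,m_f).$$
Under the additional hypotheses $\int r^2/f_0\le9M/4$, so
$$D(z,f)\le\alpha^2\int\frac{(r-f)^2}f\le\alpha^2\int\frac{r^2}{\kappa f_0}\le\frac{9M\delta^2}\kappa.\qquad∎$$

### S5. Proof of Theorem 2 and Corollary 1

*Step 1: the fixed schedule.* Write $\pi_k,L_k,g_k$ for $\pi_h$, $L_h$ and the density of $G_h$ at $h=h_k$. Let $f^{[k]}$ be the output of block $k$. By averaging,
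$$g_k\ge2\kappa f_0,\qquad\int g_k^2/f_0\le M,\qquad e^{-Ah_k^s}f(\cdot|x)\le g_k\le e^{Ah_k^s}f(\cdot|x).$$
Thus $|g_k-g_{k-1}|\le\delta_kg_{k-1}$, where $\delta_k=e^{3Ah_k^s}-1\le Ch_k^s$.

For block 1, apply Lemma 1 with $z=g_1$, noting that $D(g_1,f_0)\le M$. For $k\ge2$, condition on the earlier blocks and use the density $z$ given by Lemma 2 for $(g,g',f)=(g_{k-1},g_k,f^{[k-1]})$. With the convention $L_0=0$,
$$EL_k(f^{[k]})\le EL_{k-1}(f^{[k-1]})+\frac{Ch_k^{2s}}{\pi_kw_kN_k}+10Bw_k.\tag{10}$$

Next let $m=m(\cdot|x)$, $\bar m=m_{g_K}$ and $\hat m=m_{f^{[K]}}$. For large $n$ we have $|m/\bar m-1|\le\eta:=e^{Ah_K^s}-1\le1$, so $m'=2\bar m-m$ is a density. Expanding the logarithms, and bounding KL by chi-square divergence,
$$D(m,\hat m)+D(m',\hat m)=2D(\bar m,\hat m)+D(m,\bar m)+D(m',\bar m)\le2L_K(f^{[K]})+2\eta^2.$$
Sum (10), integrate over $x$ and use (6):
$$E\mathcal R(\hat f_n^{s,d,\kappa})\le C\sum_{k\le K}\Big(\frac{e_k^2}{w_kN_k}+w_k\Big)+Ch_K^{2s}.\tag{11}$$
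By (3),
$$\sum_k\frac{e_k}{\sqrt{N_k}}\le\sqrt{\frac2n}\Big(\sum_ke_k\Big)^{1/2}\sum_ke_k^{1/2}.\tag{12}$$
The right side is $O(e_K/\sqrt n)$ if $d>2s$, $O(K^{3/2}/\sqrt n)$ if $d=2s$, and $O(1/\sqrt n)$ if $d<2s$. In each case it is $O(\varepsilon_n)$. In particular $w_k=e_k/\sqrt{N_k}$ for all $k$ once $n$ is large. Since $h_K^{2s}\le C\varepsilon_n$, (11) proves the first bound in (b).

*Step 2: selection.* Condition on the training sample, and let $P$ denote integration over a new pair $(x,y)$. For candidate $j$, with mixture $\hat m_j$, put $\ell_j=\log(m/\hat m_j)$ and $\mathcal R_j=P\ell_j$.

By (4), $P|\ell_j|^3\le C$. Also $P(\ell_j)_-\le\iint(\hat m_j-m)_+\le\sqrt{\mathcal R_j/2}$, so $P|\ell_j|\le C\mathcal R_j^{1/2}$. Cauchy–Schwarz gives $P\ell_j^2\le C\mathcal R_j^{1/4}$. The validation average $\hat{\mathcal R}_j$ of $\ell_j$ therefore satisfies
$$|\hat{\mathcal R}_j-\mathcal R_j|=Z_j\mathcal R_j^{1/8}\bar n^{-1/2}\le\tfrac12\mathcal R_j+CZ_j^{8/7}\bar n^{-4/7},\qquad EZ_j^2\le C,$$
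by Young's inequality. The selected candidate minimizes $\hat{\mathcal R}_j$, and there are $pJ^2+1$ candidates. Hence
$$\mathcal R(\hat f_n)\le3\min_j\mathcal R_j+\Delta_{\bar n},\qquad\Delta_{\bar n}\ge0,\qquad E\Delta_{\bar n}\le C\bar n^{-4/7}\log^2\bar n.\tag{13}$$

For large $n$ the grid contains $s'\in[s-1/J,s]$ and $\kappa'\in[\kappa/2,\kappa]$. Step 1 used the Hölder condition only at distances below one, so (11) and (12) apply to $(s',d,\kappa')$, with constants uniform in $s'$.

If $d\ne2s$, the geometric sums are bounded uniformly for $s'$ near $s$. If $d=2s$, every $e_k$ is at most $2^{K/J}\le e$. In both cases, replacing $s$ by $s'$ multiplies $\bar n^{-2s/(2s+d)}$ by at most $\bar n^{2/J}\le e^2$. This candidate thus has risk $O(\varepsilon_n)$, and (13) completes (b).

*Step 3: universal consistency.* Fix $\epsilon>0$. Cover $\Theta$ by finitely many nonempty open sets $O_j$ on which $\phi(\cdot|\theta)$ has $L^1$-diameter at most $\epsilon$, and take a Borel partition with cells $T_j\subset O_j$. For any probability measure $G$, the density
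$$z=\sum_jG(T_j)\frac{f_01_{O_j}}{F_0(O_j)}$$
satisfies $\|m_z-m_G\|_1\le\epsilon$ and $D(z,f_0)\le\max_j\log\{1/F_0(O_j)\}$.

Let $\tilde f$ be the reserve candidate, with bandwidth $h$, and take $G=G_h$. The second part of Lemma 1, together with (5) and (6) for $d=p$, gives
$$\int L_h(\tilde f)\,dQ\le4\sqrt{B\epsilon}+C_\epsilon\bar n^{-1/4}+\Delta'_{\bar n},\qquad\Delta'_{\bar n}\ge0,\qquad E\Delta'_{\bar n}\le20B\bar n^{-1/2}.$$
The means of $\Delta_{\bar n}$ and $\Delta'_{\bar n}$ are summable over cubes, so both variables tend to zero almost surely. Letting $\epsilon\downarrow0$ along a sequence shows that $\int L_h(\tilde f)\,dQ\to0$ almost surely.

The Lebesgue–Besicovitch theorem says that, for any finite Borel measure on $\mathbb R^p$, averages of an integrable function over shrinking balls converge to it almost everywhere. Apply it to $x'\mapsto\|m(\cdot|x')-m_*\|_1$, with $m_*$ ranging over a countable dense subset of the compact set of mixtures. Since $e^{-1}\le\beta_h\le1$ on the ball, $\|m_{G_h}-m(\cdot|x)\|_1\to0$ for $Q$-almost every $x$.

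Dominated convergence, Pinsker's inequality and (5) now give $\mathcal R(\tilde f)\to0$. By (13), $\mathcal R(\hat f_n)\to0$ almost surely.

Finally, $G\mapsto m_G$ is a continuous injection from a compact space, so its inverse is uniformly continuous. Thus $W_1(G,G')\le\epsilon+C_\epsilon\|m_G-m_{G'}\|_1$ for every $\epsilon>0$, which proves the Wasserstein statement. Testing against bounded Lipschitz functions gives joint weak convergence.

*Step 4: the corollary.* Part (i) follows from exchangeability of the data and the convexity and boundedness of $\mathcal R$. In part (ii), the modified data have mixing density $(f+f_0)/2$, which satisfies assumptions 6 and 7 with $\kappa=1/4$. Apply (b) and Pinsker's inequality. ∎

### S6. Proof of Theorem 3

We keep the notation of S5, now with $\kappa=0$. All constants are uniform in $x$. The aim is a substitute for the second part of Lemma 2.

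*Step 1: the iterates stay spread out.* Let $H_k=D(g_k,f^{[k]})$. Within block $k$, the increments of $D(g_k,f_{(i)})$ are
$$\xi_i=-\int g_k\log\{1+v_i(R_i-1)\}.$$
They satisfy $\xi_i\le2w_k$ and $\xi_i^2\le4V_i$, and (7)–(8) give $E_{i-1}\xi_i\le2B\pi_kw_k^2$. Since $e^t\le1+t+t^2$ for $t\le1$,
$$E_{i-1}e^{\lambda\xi_i}\le\exp(10B\lambda^2\pi_kw_k^2),\qquad1\le\lambda\le1/(2w_k).$$
The bounded design density gives $N_k\pi_kw_k^2\le Ch_k^pe_k^2=Ch_k^{2s}$. Between blocks, the inequality $\int g|\log(g/f)|\le D(g,f)+2$ gives
$$D(g_k,f^{[k-1]})\le(1+\delta_k)H_{k-1}+3\delta_k.\tag{14}$$

Put $\lambda_k=\sqrt{\log n}\prod_{j>k}(1+\delta_j)$. These values are $O(\sqrt{\log n})$, and they are admissible for large $n$ because $w_k\le C\varepsilon_n$. For $k\ge2$,
$$Ee^{\lambda_kH_k}\le e^{Ch_k^s\log n}\,Ee^{\lambda_{k-1}H_{k-1}}.$$
Since $D(g_1,f_0)\le M$, iteration gives $Ee^{\lambda_kH_k}\le n^C$ for all $k$. For $H$ a large enough multiple of $\sqrt{\log n}$, it follows that $P(H_k>H)\le n^{-2}$.

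*Step 2: a bound on polynomials.* Write $g=g_{k-1}$ and $f=f^{[k-1]}$, and suppose $D(g,f)\le H$. Each of the sets $\{f\ge e^{-4(H+2)}g\}$ and $\{g\ge f_0/4\}$ has $g$-mass at least $3/4$. By Cauchy–Schwarz, their intersection has $F_0$-mass at least $1/(4M)$.

For any polynomial $P$, Markov's inequality then gives a set $S$ with $F_0(S)\ge1/(8M)$ on which $P^2\le32Me^{4(H+2)}\int P^2f$. The Remez inequality (Borwein and Erdélyi, 1995, Section 5.1) implies that $\sup_{[-1,1]}|P|\le\{4/F_0(S)\}^t\sup_S|P|$ whenever $\deg P\le t$. Taking $t=\lceil9\log n/\log\log n\rceil$, we obtain
$$\|P\|_\infty\le\Lambda\|P\|_{L^2(f)},\qquad\Lambda=(32M)^{t+1}e^{2H+4}=n^{O(1/\log\log n)}.\tag{15}$$

*Step 3: the comparator.* Lemma 2 supplies $z'=(1-\alpha)f+\alpha r$ with $\alpha\le2\delta_k$ and $L_k(z')\le L_{k-1}(f)$. Let $P$ be the polynomial of degree at most $t$ satisfying
$$\int\theta^jPf=\int\theta^j(z'-f),\qquad0\le j\le t.$$
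Then $\int P^2f=\alpha\int P(r-f)\le2\alpha\|P\|_\infty$. By (15), $\|P\|_{L^2(f)}\le2\alpha\Lambda$ and $\|P\|_\infty\le2\alpha\Lambda^2$.

Suppose $2\alpha\Lambda^2\le1$. Then $z=(1+P)f$ is a density, $D(z,f)\le4\alpha^2\Lambda^2$, and $z$ shares its first $t$ moments with $z'$. The Hermite expansion of $\phi(y|\theta)/\phi(y|0)$, used as in Wu and Yang (2020), gives
$$\|m_z-m_{z'}\|_1^2\le\int\frac{(m_z-m_{z'})^2}{\phi(\cdot|0)}=\sum_{j>t}\frac{\{\int\theta^j(z-z')\}^2}{\sigma^{2j}j!}\le n^{-8}$$
for large $n$. By (4) and Cauchy–Schwarz,
$$L_k(z)-L_k(z')\le\int\frac{m_{g_k}}{m_z}|m_{z'}-m_z|\le\sqrt{2B}\,n^{-2}.$$

If instead $2\alpha\Lambda^2>1$, take $z=g_k$. Then $L_k(z)=0$, and (14) gives $D(z,f)\le C\Lambda\le4C\alpha^2\Lambda^5$. On the remaining event $H_{k-1}>H$, take $z=f$ and bound $L_k(f)$ by (5).

Lemma 1 now yields (10), with $C$ replaced by $C\Lambda^5$ and an extra term $Cn^{-2}$. The rest of Step 1 in S5 is unchanged and gives risk at most $C\Lambda^5\varepsilon_n$. ∎

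### S7. Proof of Theorem 4

Consider $f_a=f_0\{1+\sum_{j\le T}a_j\psi_j(x,\theta)\}$ for $a\in\{\pm1\}^T$, where $\int\psi_jf_0=0$ and $\sum_j|\psi_j|\le1/2$. With $m_0=m_{f_0}$, the corresponding conditional densities are
$$m_a=m_0\Big(1+\sum_ja_j\chi_j\Big),\qquad\chi_j=\frac{\int\phi\,\psi_jf_0}{m_0}.$$
Suppose the $\chi_j$ are orthogonal in $L^2(Q\otimes m_0)$, with common squared norm $0<\rho\le1/(16n)$. We claim that the minimax risk over this family is at least $T\rho/24$.

Changing one sign gives one-sample KL divergence at most $8\rho$, so the two $n$-sample laws are within $1/2$ in total variation. Under uniformly random signs, any guess of $a_j$ is therefore wrong with probability at least $1/4$. This is Assouad's argument.

Given an estimator $\hat m$, let $\tilde r$ be $\hat m/m_0$ clipped to $[1/2,3/2]$, and put $\hat a_j=\langle\tilde r-1,\chi_j\rangle/\rho$. The integrated KL loss is at least
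$$\iint(\sqrt{\hat m}-\sqrt{m_a})^2\ge\frac16\Big\|\tilde r-\frac{m_a}{m_0}\Big\|^2\ge\frac\rho6\sum_j(\hat a_j-a_j)^2,$$
by Bessel's inequality. Each wrong sign contributes at least one to the sum, which proves the claim.

*(a)* Choose a measurable $\psi(\theta)$ with $|\psi|\le1$ and $\int\psi f_0=0$ that is not almost everywhere zero. By assumption 3, $\int\phi\psi f_0$ is nonzero in $L^1(\nu)$. Divide $[0,1]^d$ into $T=h^{-d}$ cubes with centers $c_j$, where $1/h=\lceil n^{1/(2s+d)}\rceil$, and set
$$\psi_j=\eta h^s\big(\tfrac12-\|x-c_j\|/h\big)_+\psi(\theta).$$
The sum $\sum_ja_j\psi_j$ is bounded by $\eta h^s/2$ and is $\eta h^{s-1}$-Lipschitz in $x$. It is therefore $s$-Hölder with constant $\eta$, and assumptions 6 and 7 hold for a small fixed $\eta$. The $\chi_j$ have disjoint supports, and $\rho=c\eta^2h^{2s+d}\le1/(16n)$ for small $\eta$. Finally $T\rho=c\eta^2h^{2s}$.

*(b)* Let $T$ be the power of two in $[\sqrt n,2\sqrt n)$, and let $\mathsf H$ be a Hadamard matrix of order $2T$ whose first row consists of ones. Take $\Theta=\{1,\dots,2T\}$ and response space $\Theta\times\{\pm1\}$, both with uniform probability measures. Put $f_0=1$ and
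$$\phi((l,\epsilon)|\theta)=1+\tfrac12\epsilon\mathsf H_{l\theta},\qquad\psi_j=\eta\,(1_{\{2j-1\}}-1_{\{2j\}}).$$
Invertibility of $\mathsf H$ gives assumption 3. Kernel ratios are at most 3, so $B=9$ suffices. Assumptions 6 and 7 hold for a small fixed $\eta\le1/2$.

For $l=1$ all $\chi_j$ vanish, and for $l\ne1$ we have $m_0=1$. Orthogonality of the columns of $\mathsf H$ shows that the $\chi_j$ are orthogonal, with $\rho=\eta^2/(8T^2)\le1/(16n)$. Hence $T\rho\ge\eta^2/(16\sqrt n)$. ∎
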